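\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pra}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Samp}{\operatorname{Samp}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Neural Network Approximation of High-Dimensional Parabolic
Integro-Differential Equations with Optimal Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
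\maketitle

\begin{abstract}
We determine how much a neural network of polynomial size must store in order
to approximate the solution of a parabolic integro-differential equation in
dimension $d$, when it may evaluate the data of the equation. Baranek obtained
a weighted $L^2$ error $\eps$ with $C(1+d)^r\eps^{-q}$ stored parameters, where
$q\geq4$. For bounded H\"older coefficients whose norms and jump intensity grow
polynomially in $d$, we prove that $O(d)$ parameters suffice for every $\eps$,
with an error that is uniform in time and on cubes in space. Each parameter is
an integer with $O(\log(2d/\eps))$ bits, and a matching lower bound shows that
the total number of bits is of optimal order. For coefficients of linear growth,
including all those admitted by Baranek, we obtain
$O(d+d\log(1/\eps)/\log(2d))$ parameters. The L\'evy measure is accessed through
a quadrature rule, which need be no more accurate than a tensor-product rule.
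Without access to this measure, logarithmic storage is impossible.
\end{abstract}

\section{Introduction}
Fix $T>0$. The subject of this article is the partial integro-differential
equation (PIDE)
\begin{equation}\label{pide}
 -\partial_tu=\tfrac12\Delta u+\A u+b\quad\text{on }[0,T)\times\R^d,
 \qquad u(T,\cdot)=g,
\end{equation}
where
\begin{align*}
 \A u(t,x)={}&a(t,x)\cdot\nabla u(t,x)\\
 &+\int\bigl[u(t,x+c(t,x,z))-u(t,x)-c(t,x,z)\cdot\nabla u(t,x)\bigr]\,\nu(\dd z).
\end{align*}
Here $\nu=\lambda\rho$, with intensity $\lambda\in(0,\infty)$ and a probability
measure $\rho$ on the space $\R^d$ of marks.

The main theorem of Baranek \cite[Theorem~3.14]{Baranek} approximates $u$ by one
computational graph, which may evaluate $a,b,c,g$ and otherwise performs fixed
elementary operations. Its stored parameters are the frozen samples of an
Euler--Monte Carlo method. A weighted $L^2$ error $\eps$ is reached with
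$C(1+d)^r\eps^{-q}$ parameters, and the proof gives $r>2$ and $q\geq4$. The
intensity and the squared Lipschitz constants of $a$ and $c$ must be
$O(\log 2d)$.

We show that far less has to be stored. Our graphs are ReLU networks with gates
for the data, and their size is polynomial in $d$ and $1/\eps$. Their wiring and
fixed weights are the same for all data in a given class. The results are as
follows.
\begin{enumerate}[label=(\roman*)]
\item Let the coefficients be bounded and H\"older continuous, and let their
norms and $\lambda$ grow polynomially in $d$. Then $O(d)$ integer parameters of
$O(\log(2d/\eps))$ bits each give uniform error $\eps$ on
$[0,T]\times[-R,R]^d$, for any $R$ polynomial in $d/\eps$. The number of
parameters does not depend on $\eps$ (Theorem~\ref{thm:main}).
\item For a class of unbounded coefficients which contains that of
\cite{Baranek}, the number of parameters is $O(d+d\log(1/\eps)/\log(2d))$, for
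both the uniform and the weighted $L^2$ error (Corollary~\ref{cor:growth}). This
is again $O(d)$ when $1/\eps$ is polynomial in $d$.
\item For large $d$ and small $\eps$, every architecture of polynomial size must
store $\Omega(d\log(d/\eps))$ bits, even for the heat equation
(Theorem~\ref{thm:lower}).
\end{enumerate}
Our model differs from that of \cite{Baranek} in one respect. We count $\rho$
among the data, and the network may ask for a node of a quadrature rule for
$\rho$. Such a rule always exists (Lemma~\ref{lem:rule}), and any admissible rule
will do. For Gaussian marks and $c$ Lipschitz in $z$ it is a fixed table, so no
new operation is involved. In general, some access to $\rho$ is necessary for
logarithmic storage (Remark~\ref{rem:access}). If it is denied, our construction
still stores only polynomially many scalars (Remark~\ref{rem:plain}).

Approximation by networks without the curse of dimensionality is known for
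Kolmogorov equations \cite{JSW}, also in space and time \cite{HJS} and, for the
heat equation, in the uniform norm \cite{GGJKS}. Gonon and Schwab \cite{GS}
treated linear PIDEs, and Neufeld, Nguyen and Wu \cite{NNW} semilinear ones. The
last two papers admit equations that we do not consider, for example with
degenerate diffusion, but they bound an $L^2$ error and require
dimension-independent Lipschitz constants for the dynamics. All these
constructions freeze a Monte Carlo sample whose size is a power of $1/\eps$.
Training such a sample was proposed in \cite{BJMW}. Shen, Yang and Zhang
\cite{SYZ} use few target-dependent real parameters, but encode the target in
their digits. This is why we also count bits.

In method, our work is closer to Monte Carlo algorithms with few random bits
\cite{HNP,GHMR,Heinrich}. The nearest result is that of Novak and Pfeiffer
\cite{NP}, who compute one value of the solution of an integral equation with
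about $d\log^2(1/\eps)$ bits. We use the extractors of Guruswami, Umans and
Vadhan \cite{GUV} and the generator of Nisan and Zuckerman \cite{NZ}. Applied
directly to a time discretization, this generator also needs a number of bits
quadratic in $\log(1/\eps)$. We therefore apply it only at an accuracy independent
of $\eps$, and use the result to precondition Levi's parametrix series.
Preconditioning by a generator is an idea from space-bounded computation
\cite{AKMPSV,CDRST,PV}. What is new here is that the smoothing of the equation
gives operator-norm approximations at every resolution, so that the
preconditioned series can be truncated in the manner of Smolyak \cite{Smolyak}.
This makes the number of bits linear in $\log(1/\eps)$.

\section{Preliminaries}
The substitution $(t,x)\mapsto(t/T,x/\sqrt T)$ preserves the form of
\eqref{pide}, so we take $T=1$. Points of $\cS=[0,1]\times\R^d$ are written
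$p=(t,x)$ and $q=(s,y)$. The Euclidean and maximum norms are $|\cdot|$ and
$|\cdot|_\infty$, and $\log$ has base $2$. For $\alpha\in(0,1)$, the space
$C^\alpha$ has the norm
\[
 \norm f_\alpha=\norm f_\infty+[f]_\alpha,\qquad
 [f]_\alpha=\sup_{p\ne q}\frac{|f(p)-f(q)|}{|p-q|^\alpha}.
\]
We put $\norm w_*=\norm w_{1/4}+\norm{\nabla w}_{1/4}$, with the gradient taken
in space. Let $\Gamma_m=\cS\cap2^{-m}\Z^{1+d}$, and let $\pi_m$ clamp each
coordinate of a vector to $[-2^m,2^m]$.

Fix $\gamma\in(0,1/4]$ and $\kappa\in\mathbb N$. For a real number $K\geq4d$, put
\[
 \beta=\gamma/2,\qquad k_0=\lceil\log K\rceil,\qquad
 D=4d\,\lceil k_0/\log(2d)\rceil.
\]
The letter $C$ denotes positive integers that depend only on $\gamma$ and
$\kappa$ and may change from line to line. We write $X\lesssim Y$ for
$X\leq K^CY$.

Our first set of assumptions describes bounded coefficients.
\begin{itemize}[leftmargin=3em]
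\item[(A)] $\norm a_\gamma\leq K$.
\item[(B)] $\norm b_\gamma\leq K$ and $\norm g_\gamma\leq K$.
\item[(C)] $\lambda\leq K$, the function $c$ is Borel, and for all $p,q\in\cS$,
\[
 \norm{c(p,\cdot)}_{L^2(\rho)}\leq K,\qquad
 \norm{c(p,\cdot)-c(q,\cdot)}_{L^1(\rho)}\leq K|p-q|^\gamma.
\]
\item[(Q)] Maps $\zeta_m:\{0,1\}^{\kappa dm}\to\R^d$, $m\geq k_0$, are given
such that, for all $p\in\Gamma_m$ and all $1$-Lipschitz $\phi:\R^d\to\R$,
\[
 \Bigl|\int\phi(c(p,z))\,\rho(\dd z)
 -2^{-\kappa dm}\sum_\omega\phi(c(p,\zeta_m(\omega)))\Bigr|\leq2^{-m}.
\]
\end{itemize}
Thus the rule may use $\delta^{-\kappa d}$ nodes for accuracy $\delta$. For
coefficients of linear growth we keep (B) and replace the other conditions by
the following ones.
\begin{itemize}[leftmargin=3em]
\item[(A*)] $|a(p)|\leq K(1+|x|)$ and
$|a(p)-a(q)|\leq K(1+|x|+|y|)|p-q|^\gamma$.
\item[(C*)] Condition (C) holds with the two displayed bounds multiplied by
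$1+|x|$ and $1+|x|+|y|$, respectively. Moreover,
\[
 2x\cdot a(p)+\int|c(p,z)|^2\,\nu(\dd z)\leq K+|x|^2\ln K.
\]
\item[(Q*)] Condition (Q) holds for those $p\in\Gamma_m$ with
$|x|_\infty\leq2^m$.
\end{itemize}

The hypotheses of \cite{Baranek} imply (A*), (B) and (C*), with $K$ polynomial
in $d$ and with $\gamma$ the minimum of $1/4$ and the H\"older exponents in time.
Indeed, in the notation of that paper, the left side of the last inequality is
at most $K_a^2+2(K_c+L_c)^2+(1+2L_a+2L_c^2)|x|^2$, and
$L_a^2+L_c^2=O(\log 2d)$. All the other constants there, including
$\lambda^{-1}$, are polynomially bounded.

The rule imposes no further restriction on the equation.

\begin{lemma}\label{lem:rule}
If $\norm{c(p,\cdot)}_{L^2(\rho)}\leq K(1+|x|)$, then there is a rule, depending
only on $(c,\rho)$, which satisfies \textup{(Q*)} with $\kappa=81$.
\end{lemma}

\begin{proof}
Fix $m\geq k_0\geq2$. Condition (Q*) involves at most $2^{5dm}$ points $p$. For
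each of them, $Y=c(p,Z)$ with $Z\sim\rho$ satisfies $\E|Y|^2\leq2^{6m}$. Divide
$[-2^{9m},2^{9m}]^d$ into at most $2^{14dm}$ cubes of side $2^{-4m}$. Put
$h(y)=|y-\pi_{9m}y|\leq\min\{|y|,2^{-9m}|y|^2\}$, so that $\E h(Y)\leq2^{-3m}$.

Consider, for all these $p$, the variable $h(Y)$ and the indicators that
$\pi_{9m}Y$ lies in a given cube. These are at most $2^{20dm}$ functions of $Z$,
with variances at most $2^{6m}$. By Chebyshev's inequality and a union bound,
some sample of $2^{81dm}$ marks reproduces all their means within $2^{-27dm}$.

Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Replace $\phi(y)$ by the value of
$\phi$ at the centre of the cube containing $\pi_{9m}y$. This changes it by at
most $h(y)+2^{-3m}$ and gives a step function bounded by $2^{10m}$. The
quadrature error is therefore at most
$5\cdot2^{-3m}+2^{14dm+10m-27dm}\leq2^{-m}$.
\end{proof}

Let $W$ be a Wiener process, and let $\tilde\mu$ be an independent compensated
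Poisson random measure with intensity $\dd s\,\nu(\dd z)$. Consider
\[
 \dd X_s=a(s,X_s)\,\dd s+\dd W_s+\int c(s,X_{s-},z)\,\tilde\mu(\dd s,\dd z),
 \qquad X_t=x.
\]
Between its finitely many jumps, this equation has additive noise and the drift
$a-\int c\,\dd\nu$. Under (A) and (C) this drift is bounded and measurable, so
there is a pathwise unique strong solution \cite{Veretennikov}. Under (A*) and
(C*), the same holds up to the exit time from any cube. By It\^o's formula,
$K^{-(s-t)}(2K+|X_s|^2)$ is then a nonnegative local supermartingale. Hence there
is no explosion, and
\begin{equation}\label{exit}
 \Pra_{t,x}\Bigl(\sup_{t\leq s\leq1}|X_s|\geq r\Bigr)
 \leq\frac{K(2K+|x|^2)}{r^2}.
\end{equation}
By the solution of \eqref{pide} we mean the Feynman--Kac solution
\begin{equation}\label{FK}
 u(t,x)=\E_{t,x}g(X_1)+Gb(t,x),\qquad
 Gf(t,x):=\E_{t,x}\int_t^1f(s,X_s)\,\dd s.
\end{equation}
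The classical solution assumed in \cite{Baranek} has this representation. Note
that $|u|\leq2K$.

The plan is as follows. Section~\ref{sec:schemes} approximates the elementary
operators with finitely many random bits, and Section~\ref{sec:u} combines them
into an approximation of $u$. Section~\ref{sec:net} builds the network and
contains the main theorem. The lower bounds are proved in
Section~\ref{sec:lower}.

\section{Approximation algorithm}
Until Corollary~\ref{cor:growth} we assume (A), (B), (C) and (Q).

\subsection{Consistency of random-bit schemes}\label{sec:schemes}
Let $\mathsf P_s=e^{s\Delta/2}$. For $\Lambda\geq0$ define
\[
 H_\Lambda f(t,\cdot)=\int_t^1e^{-\Lambda(s-t)}\mathsf P_{s-t}f(s,\cdot)\,\dd s,
 \qquad H=H_0,\qquad V=\A H.
\]
The semigroup property gives the resolvent identities
\begin{equation}\label{resolvent}
 H=H_\Lambda+\Lambda H_\Lambda H=H_\Lambda+\Lambda HH_\Lambda.
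\end{equation}
We first prove regularity estimates with constants polynomial in $K$.

\begin{lemma}\label{lem:reg}
For bounded continuous $f$, and for $w$ with $\norm w_*<\infty$,
\begin{equation}\label{HA}
 \norm{Hf}_*\lesssim\norm f_\infty,\qquad\norm{\A w}_\gamma\lesssim\norm w_*.
\end{equation}
The operator $I-V$ is invertible on $C^\beta$, and on this space
\begin{equation}\label{parametrix}
 G=H(I-V)^{-1},\qquad(I-V)^{-1}=I+\A G,\qquad
 \norm{Gf}_*\lesssim\norm f_\infty.
\end{equation}
\end{lemma}

\begin{proof}
If $|\phi|\leq1$, then $\nabla\mathsf P_s\phi$ is bounded by $s^{-1/2}$ and has
Lipschitz constant at most $2/s$. Its $\frac12$-H\"older seminorm is thus at most
$2s^{-3/4}$. Integration in $s$ bounds the spatial $C^{1/2}$ norms of $Hf$ and
$\nabla Hf$ by $C\norm f_\infty$. For the time variable, use
\[
 Hf(t,\cdot)=\int_t^{t+h}\mathsf P_{s-t}f(s,\cdot)\,\dd s
 +\mathsf P_hHf(t+h,\cdot),
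\]
the gradient of this identity, and
$|\mathsf P_h\phi-\phi|\leq(dh)^{1/4}[\phi]_{1/2}$. This proves the first bound
in \eqref{HA}. The second follows from (A), (C) and
\begin{multline*}
 |w(t,x+c(p,z))-w(s,y+c(q,z))|\\
 \leq[w]_\gamma|p-q|^\gamma+\norm{\nabla w}_\infty|c(p,z)-c(q,z)|.
\end{multline*}

At each time we have
\begin{equation}\label{Asup}
 \norm{\A w(t,\cdot)}_\infty
 \leq2K^2\norm{\nabla w(t,\cdot)}_\infty+2K\norm{w(t,\cdot)}_\infty.
\end{equation}
Equip the bounded continuous functions with the norm
$\sup e^{-\Lambda(1-t)}|f(t,x)|$. Then $V$ has norm at most
$2K^2\sqrt{\pi/\Lambda}+2K/\Lambda$, which is less than $1$ for large $\Lambda$.
So $v=f+Vv$ has a unique bounded continuous solution. If $f\in C^\beta$, then
$v\in C^\beta$ by \eqref{HA}. The heat potential $w=Hv$ of a bounded H\"older
function is of class $C^{1,2}$ for $t<1$ and satisfies
$\partial_tw+\frac12\Delta w=-v$ \cite[Chapter~1]{Friedman}. Since $v=f+\A w$,
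It\^o's formula gives $w=Gf$. This proves both identities in \eqref{parametrix},
and also $\norm w_\infty\leq\norm f_\infty$.

By \eqref{resolvent}, $w=H_\Lambda(\Lambda w+f+\A w)$. Therefore
\[
 \norm{\nabla w}_\infty\leq\sqrt{\pi/\Lambda}\,
 \bigl((\Lambda+1+2K)\norm f_\infty+2K^2\norm{\nabla w}_\infty\bigr).
\]
The choice $\Lambda=16\pi K^4$ gives
$\norm{\nabla w}_\infty\lesssim\norm f_\infty$. Then
$\norm v_\infty\lesssim\norm f_\infty$ by \eqref{Asup}, and \eqref{HA} gives the
last assertion.
\end{proof}

Let $I_k$ be multilinear interpolation on the grid $\Gamma_k$. Equivalently,
$I_kf(p)$ is the mean of $f$ at a \emph{random rounding} of $p$, in which each
coordinate is independently rounded up or down to $2^{-k}\Z$ without bias. For
$p\in\Gamma_n$, this takes at most $(d+1)n$ random bits. The operator $I_k$ is
positive, reproduces affine functions, and satisfies $I_nI_k=I_k$ for $n\geq k$.
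Moreover,
\begin{equation}\label{interp}
 \norm{I_kf}_\beta\lesssim2^k\norm f_\infty,\qquad
 \norm{f-I_kf}_\beta\lesssim2^{-k\beta}\norm f_\gamma.
\end{equation}
To see this, note that the partial derivatives of $I_kf$ are bounded both by
$2^{k+1}\norm f_\infty$ and by $2^{k(1-\gamma)}[f]_\gamma$. This gives the first
estimate, and it controls the difference quotients of $f-I_kf$ at distances up to
$2^{-k}$. At larger distances, use
$\norm{f-I_kf}_\infty\leq\sqrt{d+1}\,2^{-k\gamma}[f]_\gamma$ and $\gamma=2\beta$.

We now specify the access to the data. Let $v$ be one of $a(p)$, $b(p)$, $g(x)$,
$\lambda$ and $c(p,\zeta_k(\omega))$, where $p$ is dyadic and $k\geq k_0$. A
\emph{reading} of $v$ with precision $k$ is a vector $v_k$ with coordinates in
$2^{-k}\Z$ such that $|v_k-\pi_kv|_\infty\leq2^{1-k}$. We fix one reading for each
function, argument and precision. The estimates below hold for every such choice.
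A \emph{circuit} is a Boolean circuit of fan-in two which may also contain
\emph{calls}, that is, gates returning the binary digits of a reading. Its size
is the number of its gates. Our circuits never depend on the data or on the
choice of readings.

\begin{definition}
A \emph{scheme of order} $m\geq k_0$ is an operator $Q$ on bounded functions on
$\cS$ such that $Q=I_kQ$ for some $k\leq m$, called its \emph{mesh}, and
\[
 Qf(p)=\E\bigl[\chi(p,\omega)f(Y(p,\omega))\bigr],\qquad p\in\Gamma_k.
\]
Here $\omega$ is uniform on $\{0,1\}^{Dm}$, and we require the following.
\begin{enumerate}[label=(S.\arabic*),leftmargin=3em]
\item $\chi\in2^{-m}\Z$, $|\chi|\leq2^m$, $Y\in\Gamma_m$ and
$|Y-p|_\infty\leq2^m$.
\item For every $r\geq2$, a circuit of size at most $2^m\log r$ computes
$(\chi,Y)$ for $|p|_\infty\leq r$. Its calls have precision at most $m$ and are
made at points $q\in\Gamma_m$ with $|q-p|_\infty\leq2^m$. The indices of the
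marks in these calls are computed from $\omega$ alone.
\end{enumerate}
The scheme is \emph{sub-Markov} if $\chi\in\{0,1\}$.
\end{definition}

A scheme of order $m$ has every larger order and satisfies
$\norm{Qf}_\infty\leq2^m\norm f_\infty$. A sub-Markov scheme is a positive
contraction in the supremum norm. The operator $I_k$ is a scheme of order
$C(k+k_0)$.

\begin{lemma}\label{lem:calc}
Let $Q_1,\dots,Q_N$ be schemes of orders $m_1,\dots,m_N$. Then
\[
 Q_1\cdots Q_N,\qquad\sum_{i=1}^N\pm Q_i,\qquad2^{\pm j}Q_1\quad(j\in\mathbb N)
\]
are schemes of orders $C\sum_im_i$, $C(\max_im_i+\lceil\log N\rceil)$ and
$C(m_1+j)$, respectively, with $C$ independent of $N$. A product of sub-Markov
schemes is sub-Markov.
\end{lemma}

\begin{proof}
For the product, put $m=\sum_im_i$. Run the factors one after another on disjoint
segments of $\omega$, round each output randomly to the mesh of the next factor,
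and multiply the weights. This uses at most $2Dm$ bits. The weight lies in
$2^{-m}\Z\cap[-2^m,2^m]$, and all points visited are within $2^{m+1}$ of $p$.
Since $d,N\leq2^m$, the circuit has size at most $2^{Cm}\log r$.

For the sum, take the largest of the meshes and put $n=\lceil\log N\rceil$. Draw
$i$ uniformly from $\{1,\dots,2^n\}$, round $p$ randomly to the mesh of $Q_i$,
run $Q_i$, and multiply its weight by $\pm2^n$. If $i>N$, return $(0,p)$. The
circuit evaluates all $N$ candidates on the same bits and selects one of them.
For a multiple of $Q_1$, only the weight changes.
\end{proof}

Put $\tau(t,x)=1-t$.

\begin{lemma}\label{lem:elem}
Let $m\geq k_0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $U=H$, or $U=\Lambda H_\Lambda$ with $\Lambda\in\{1,2,4,\dots,2^m\}$.
There is a sub-Markov scheme $\widehat U$ of order $Cm$ such that
$\norm{Uf-\widehat Uf}_\infty\leq2^{-m}\norm f_\beta$.
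\item There are a power of two $\Lambda\in[1,2^{Cm}]$ and a sub-Markov scheme $M$
of order $Cm$, with some mesh $n$, such that $M\tau=\tau$ and
\[
 \norm{\A w-\Lambda(M-I_n)w}_\infty+\Lambda\norm{w-I_nw}_\infty
 \leq2^{-m}\norm w_*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
$Uf(t,x)=\E[\mathbf 1_{\{t+\sigma\leq1\}}f(t+\sigma,x+\sqrt\sigma\,\xi)]$. Here
$\xi$ is standard Gaussian, and $\sigma$ is independent of $\xi$ and is either
uniform on $(0,1)$ or exponential with rate $\Lambda$.

Write each $\eta\in\{\sigma,\xi_1,\dots,\xi_d\}$ as its quantile function applied
to a uniform variable. Replace that variable by the midpoint of its dyadic
interval of length $2^{-2n}$, clamp the quantile to $[-2^n,2^n]$, and round it to
$2^{-n}\Z$. The result $\eta'$ is read from a table with $2^{2n}$ entries. Since
$\E\eta^2\leq2$ and the clamped quantile function is monotone,
\begin{equation}\label{quant}
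 \E|\eta-\eta'|\leq2\cdot2^{-n}+2^{n+1}2^{-2n}+2^{-n}=5\cdot2^{-n}.
\end{equation}
Let $\varsigma$ be $\sqrt{\sigma'}$ rounded to $2^{-n}\Z$. Define $\widehat U$
with mesh $n$ by $\chi=1$ and $Y=(t+\sigma',x+\varsigma\xi')$ if
$t+\sigma'\leq1$, and by $(\chi,Y)=(0,p)$ otherwise.

The mean distance between $(\sigma,\sqrt\sigma\xi)$ and
$(\sigma',\varsigma\xi')$ is at most $Cd2^{-n/2}$. The two indicators can differ
only if $|\sigma-\sigma'|>2^{-n/2}$ or $|t+\sigma-1|\leq2^{-n/2}$, which has
probability at most $(5+2^{m+1})2^{-n/2}$. On $\Gamma_n$ the error is therefore
$\lesssim2^{m-n\beta/2}\norm f_\beta$. By \eqref{resolvent} and \eqref{HA},
$\norm{Uf}_\gamma\lesssim2^m\norm f_\infty$, so \eqref{interp} extends this bound
to $\cS$. Take $n=Cm$.

(ii) Let $\Lambda\geq4K$, $n\geq k_0$ and $p\in\Gamma_n$. Draw a uniform index
$\omega'$ and put $y^0=c(p,\zeta_n(\omega'))$. Let $a'$ and $y'$ be the readings
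of $a(p)$ and $y^0$, and let $\lambda'$ be the positive part of the reading of
$\lambda$, all with precision $n$. The scheme $M$ has weight $1$ and leaves $t$
unchanged. It adds $2(a'-\lambda'y')/\Lambda$ to $x$ with probability $1/2$, adds
$y'$ with probability $\lambda'/\Lambda$, and otherwise stays at $p$. These
probabilities are dyadic, and $M\tau=I_n\tau=\tau$.

We have $\Lambda(Mw-w)(p)=\E F(a',\lambda',y')$, where
\[
 F(\alpha,l,y)=\tfrac\Lambda2\bigl[w(t,x+2(\alpha-ly)/\Lambda)-w(p)\bigr]
 +l\,\bigl[w(t,x+y)-w(p)\bigr].
\]
For $l\geq0$, the Lipschitz constants of $F$ in its three arguments are at most
$\norm w_*$, $(|y|+2)\norm w_*$ and $2l\norm w_*$. Apply (Q) to the
$1$-Lipschitz functions $|y|$ and $|y-\pi_ny|\leq2^{-n}|y|^2$. This gives
$\E|y'-y^0|\lesssim2^{-n}$ and $\E|y'|\lesssim1$. A further application of (Q)
yields
\[
 \Bigl|\E F(a',\lambda',y')-\int F(a(p),\lambda,c(p,z))\,\rho(\dd z)\Bigr|
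 \lesssim2^{-n}\norm w_*.
\]
By Taylor's formula, the integral differs from $\A w(p)$ by at most
\[
 (2/\Lambda)^{1/4}\norm w_*\int|a(p)-\lambda c(p,z)|^{5/4}\rho(\dd z)
 \lesssim\Lambda^{-1/4}\norm w_*.
\]
Finally,
\[
 \A w-\Lambda(M-I_n)w=(\A w-I_n\A w)+I_n\bigl(\A w-\Lambda(Mw-w)\bigr).
\]
By \eqref{HA} and \eqref{interp}, the left side of the asserted inequality is
$\lesssim(\Lambda^{-1/4}+\Lambda2^{-n\beta})\norm w_*$. Choose first
$\log\Lambda$ and then $n$ as sufficiently large constant multiples of $m$.
\end{proof}

\begin{remark}\label{rem:gauss}
Suppose that $\rho$ is standard Gaussian and $c(p,\cdot)$ is $K$-Lipschitz. By
\eqref{quant} with $n=4m$, coordinatewise quantization satisfies (Q) with
$\kappa=8$. This rule is computed by a fixed circuit of size $2^{Cm}$, so in this
case the network below needs no gates for $\zeta_m$.
\end{remark}

\subsection{Approximation of $u$ in the uniform norm}\label{sec:u}
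We use the following result of Guruswami, Umans and Vadhan
\cite[Theorem~1.5]{GUV}. For integers $N\geq k\geq1$ and $\eta\in(0,1/2)$ there
is a map $\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^j\to\{0,1\}^{k'}$, with
$j=O(\log(N/\eta))$ and $k'\geq k/2$, which is computable in time polynomial in
$N$ and $\log(1/\eta)$ and has the following property. If $\vartheta$ takes no
value with probability above $2^{-k}$, and $i$ is uniform and independent of
$\vartheta$, then $\mathrm{Ext}(\vartheta,i)$ is within total variation distance
$\eta$ of the uniform law. The next consequence is due to Zuckerman
\cite{Zuckerman}.

\begin{lemma}\label{lem:samp}
For positive integers $r,s,n$ and $j\geq C(n+\log(r+s))$, there is a map
$\Samp:\{0,1\}^{2r+s+1}\times\{0,1\}^j\to\{0,1\}^r$, computed by a Boolean
circuit of size $(r+s+n)^C$, such that for every $F:\{0,1\}^r\to[-1,1]$,
\[
 \Pra_\vartheta\Bigl(\Bigl|2^{-j}\sum_iF(\Samp(\vartheta,i))-\E F\Bigr|
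 >2^{-n}\Bigr)\leq2^{-s}.
\]
Here the seed $\vartheta$ and the argument of $F$ in $\E F$ are uniform.
\end{lemma}

\begin{proof}
Take $N=2r+s+1$, $k=2r$ and $\eta=2^{-n-1}$. Keep $r$ output bits of the
extractor, and ignore superfluous bits of $i$. Fewer than $2^k$ seeds give an
error above $2^{-n}$, since otherwise the uniform law on these seeds would
contradict the extractor property. The same holds for errors below $-2^{-n}$.
\end{proof}

The following generator is that of Nisan and Zuckerman \cite{NZ}; see also
Armoni \cite{Armoni}. We give a proof with the parameters that we need.

\begin{lemma}\label{lem:NZ}
Let $n\geq\log(2d)$ and $r\leq2^n$ be positive integers. There is a Boolean
circuit of size $2^{Cn}$ which maps a seed of at most
$C(r+dn^2/\log(2d))$ bits to a sequence of $2^n$ letters
$\omega_i\in\{0,1\}^r$ and has the following property. Consider any recursion
$x_i=\varphi(x_{i-1},\omega_i)$ on at most $2^{dn}$ states, with fixed $x_0$. For
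$k\leq2^n$ and $|F|\leq1$, the value of $\E F(x_k)$ for a uniform seed is within
$2^{-n}$ of its value for independent uniform letters.
\end{lemma}

\begin{proof}
Put $L=\lceil n/\log(2d)\rceil$ and $N=(2d)^L\in[2^n,2^{2n}]$. We add to the
state a counter which freezes the recursion after $k$ steps. We may then assume
that there are exactly $N$ steps and at most $2^{3dn}$ states.

Use Lemma~\ref{lem:samp} with accuracy $2^{-5n}$ and $s=9dn$, for the two output
lengths $r$ and $2dj$. If $j$ is a sufficiently large constant multiple of $n$,
it is an admissible index length for both. Take independent seeds
$\vartheta_0$ for the first sampler and $\vartheta_1,\dots,\vartheta_L$ for the
second. The word of level $0$ with index $i\in\{0,1\}^j$ is the letter
$\Samp(\vartheta_0,i)$. The word of level $l\geq1$ with index $i$ is the
concatenation of the $2d$ words of level $l-1$ whose indices are listed in
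$\Samp(\vartheta_l,i)$. The generator outputs the first $2^n$ letters of a word
of level $L$ with a uniform index. It uses at most $C(r+Ldn)$ bits and evaluates
at most $2N$ samplers.

Let $S_l$ be the transition operator for reading a word of level $l$ with a
uniform index. Let $\bar S_0$ be the operator for one uniform letter, and put
$\bar S_l=S_{l-1}^{2d}$ and $N_l=N/(2d)^l$. Condition on
$\vartheta_0,\dots,\vartheta_{l-1}$, which determine $\bar S_l$. Outside an event
of probability $N2^{3dn}2^{-s}\leq2^{-4n}$, we have
$|(S_l-\bar S_l)\bar S_l^{\,i}F|\leq2^{-5n}$ at all states and for all $i<N_l$.
The identity
\[
 S_l^{N_l}-\bar S_l^{N_l}=\sum_{i<N_l}S_l^{N_l-1-i}(S_l-\bar S_l)\bar S_l^{\,i}
\]
then gives $\E|S_l^{N_l}F-\bar S_l^{N_l}F|(x_0)\leq2^{-3n}+2^{1-4n}$. Since
$\bar S_l^{N_l}=S_{l-1}^{N_{l-1}}$, these differences telescope. There are
$L+1\leq2^n$ of them, so the total error is at most $2^{-n}$.
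\end{proof}

We first approximate $G$ to an accuracy that is a fixed power of $1/K$.

\begin{proposition}\label{prop:coarse}
For every $C_0\in\mathbb N$ there are $C_1=C_1(C_0,\gamma,\kappa)$ and a scheme
$\widehat G$ of order $C_1k_0$ such that
$\norm{Gf-\widehat Gf}_\infty\leq2^{-C_0k_0}\norm f_\beta$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $C_0$. The integers $m,m',n'$ are
sufficiently large constant multiples of $k_0$, chosen in this order.

\emph{Step 1: a finite positive expansion.} Take $\Lambda,M,n$ from
Lemma~\ref{lem:elem}(ii) with accuracy $2^{-m}$. Put $U=\Lambda H_\Lambda$,
$w=Gf$ and $\mathfrak e=\A w-\Lambda(Mw-w)$. Then
$\norm{\mathfrak e}_\infty\lesssim2^{-m}\norm f_\infty$. By \eqref{resolvent} and
\eqref{parametrix}, $w=UMw+\Lambda^{-1}U(f+\mathfrak e)$. Hence
\[
 w=(UM)^Nw+\Lambda^{-1}\sum_{k<N}(UM)^kU(f+\mathfrak e).
\]
Direct integration gives $U1=1-e^{-\Lambda\tau}\geq\tau/2$ and
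$UM\tau=U\tau=\tau-\Lambda^{-1}U1$. By positivity,
\[
 \Lambda^{-1}\sum_{k<N}(UM)^kU1\leq\tau\leq1,\qquad
 (UM)^N\tau\leq e^{-N/(2\Lambda)}.
\]
Since $|w|\leq\tau\norm f_\infty$, the choice $N=2\Lambda m$ yields
\begin{equation}\label{expansion}
 \Bigl\|Gf-\Lambda^{-1}\sum_{k<N}(UM)^kUf\Bigr\|_\infty
 \lesssim2^{-m}\norm f_\infty.
\end{equation}

\emph{Step 2: discretization.} Let $\widehat U$ be given by
Lemma~\ref{lem:elem}(i) with accuracy $2^{-m'}$. Since $M=I_nM$, estimate
\eqref{interp} gives
$\norm{(U-\widehat U)M\phi}_\infty\lesssim2^{n-m'}\norm\phi_\infty$. The
operators $U$, $\widehat U$ and $M$ are contractions. Replacing $U$ by
$\widehat U$ in \eqref{expansion} therefore adds an error
$\lesssim N^22^{n-m'}\norm f_\beta$.

\emph{Step 3: reduction of the number of bits.} The operator $Q=\widehat UM$ is a
sub-Markov scheme of some order $n_1\leq Ck_0$. On $\Gamma_{n_1}$ it is the
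transition operator of a chain with killing. One step, including the random
rounding, reads $2Dn_1$ bits and moves by at most $2^{n_1+1}$ in each coordinate.
So at most $2^{dn'}$ states, including the killed state, can be reached within
$N$ steps from any given point.

For $1\leq k<N$, drive the first $k$ steps by the generator of
Lemma~\ref{lem:NZ} with parameter $n'$. Let $Q^{[k]}$ be the resulting operator,
with mesh $n_1$ and the indicator of survival as weight. Then
$\norm{Q^k\phi-Q^{[k]}\phi}_\infty\leq2^{-n'}\norm\phi_\infty$, first on
$\Gamma_{n_1}$ and then everywhere by interpolation. By the definition of $D$,
the seed has length at most
\[
 C\bigl(Dn_1+d(n')^2/\log(2d)\bigr)\leq CDk_0.
\]
Thus $Q^{[k]}$ is a scheme of order $Ck_0$. Put $Q^{[0]}=I$ and
$\widehat G=\Lambda^{-1}\sum_{k<N}Q^{[k]}\widehat U$. By Lemma~\ref{lem:calc},
this scheme has order $Ck_0$. The error added in this step is at most
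$N2^{-n'}\norm f_\infty$.
\end{proof}

In the next two statements, $\norm\cdot$ is the operator norm on $C^\beta$.

\begin{lemma}\label{lem:lift}
For every $m\geq k_0$ there is a scheme $\widehat V$ of order $Cm$ with
$\norm{V-\widehat V}\leq2^{-m}$. For every $C_0\in\mathbb N$ there are
$C_1=C_1(C_0,\gamma,\kappa)$ and a scheme $B$ of order $C_1k_0$ with
$\norm{\A G-B}\leq2^{-C_0k_0}$.
\end{lemma}

\begin{proof}
Let $S$ be $H$ or $G$. In the second case put $m=C_0k_0$. Let
$\widehat\A=\Lambda(M-I_n)$ be given by Lemma~\ref{lem:elem}(ii) with accuracy
$2^{-m_1}$; it is a scheme of order $Cm_1$. Let $\widehat S$ be given by
Lemma~\ref{lem:elem}(i) or Proposition~\ref{prop:coarse} with accuracy
$2^{-m_2}$. We have
\[
 \A S-I_k\widehat\A\widehat S
 =(I-I_k)\A S+I_k(\A-\widehat\A)S+I_k\widehat\A(S-\widehat S).
\]
By Lemma~\ref{lem:reg} and \eqref{interp}, the norm of this operator is
\[
 \lesssim2^{-k\beta}+2^{k-m_1}+2^{k+Cm_1-m_2}.
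\]
Choose $k,m_1,m_2$, in this order, as large constant multiples of $m$, and apply
Lemma~\ref{lem:calc}.
\end{proof}

The central step is to reach every accuracy with an order that is only linear in
the number of correct digits.

\begin{proposition}\label{prop:fine}
For every $m\geq k_0$ there is a scheme $\widehat G$ of order $Cm$ such that
$\norm{Gf-\widehat Gf}_\infty\leq2^{-m}\norm f_\beta$.
\end{proposition}

\begin{proof}
Put $\delta=2^{-2k_0}$. For $B$ as in Lemma~\ref{lem:lift}, identity
\eqref{parametrix} gives
\[
 E:=I-(I-V)(I+B)=V-B+VB=(I-V)(\A G-B).
\]
Since $\norm V+\norm{\A G}\lesssim1$, we can fix $B$ of order $Ck_0$ with
$\norm E\leq\delta/2$ and $\norm B\lesssim1$. This choice does not depend on $m$.
It follows that
\begin{equation}\label{precond}
 G=H(I+B)(I-E)^{-1}.
\end{equation}

For $j\geq1$, Lemma~\ref{lem:lift} provides a scheme $V_j$ of order $Cjk_0$ such
that $E_j=V_j-B+V_jB$ satisfies
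\[
 \norm{E-E_j}=\norm{(V-V_j)(I+B)}\leq\delta^{j+1}/2.
\]
Put $E_0=0$ and $\Delta_j=E_j-E_{j-1}$. Then $\Delta_j$ is a scheme of order
$Cjk_0$, we have $\norm{\Delta_j}\leq\delta^j$, and $E=\sum_{j\geq1}\Delta_j$.
Substitute this sum into the Neumann series for $(I-E)^{-1}$, and retain the
products whose indices add up to at most $J$:
\[
 \Sigma_J=\sum_{n\geq1}\ \sum_{\substack{j_1,\dots,j_n\geq1\\
 j_1+\dots+j_n\leq J}}\Delta_{j_1}\cdots\Delta_{j_n}.
\]
An integer $s\geq1$ can be written as an ordered sum of positive integers in
$2^{s-1}$ ways. The expanded series therefore converges absolutely, and
\[
 \norm{(I-E)^{-1}-I-\Sigma_J}\leq\sum_{s>J}2^{s-1}\delta^s\leq2^{-Jk_0},
 \qquad\norm{\Sigma_J}\leq1.
\]
By Lemma~\ref{lem:calc}, each retained product has order $CJk_0$, whatever the
number of its factors. There are fewer than $2^J$ such products, so $\Sigma_J$ is
also a scheme of order $CJk_0$.

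Let $\widehat H$ be given by Lemma~\ref{lem:elem}(i) with accuracy $2^{-Jk_0}$,
and put $\widehat G=\widehat H(I+B)(I+\Sigma_J)$. This is a sum of four products
of schemes, and it has order $CJk_0$. By \eqref{precond},
$\norm{Gf-\widehat Gf}_\infty\lesssim2^{-Jk_0}\norm f_\beta$. Take
$J=\lceil m/k_0\rceil+C$.
\end{proof}

From now on, $R\geq1$, $\eps\in(0,1)$ and
\[
 \ell=\lceil\log(KR/\eps)\rceil.
\]

\begin{proposition}\label{prop:circuit}
There are $n\leq C\ell$ and a circuit $\mathcal C(p,\vartheta)$ of size
$2^{C\ell}$, with a seed $\vartheta$ of $CD\ell$ bits, which has the following
property. For all data and readings, and for all but a fraction $2^{-d\ell-1}$ of
the seeds,
\[
 |\mathcal C(p,\vartheta)-u(q)|\leq\eps/2
\]
simultaneously for all $p\in\Gamma_n$ and $q\in\cS$ with $|p|_\infty\leq R+1$ and
$|p-q|_\infty\leq2^{-n}$. For some $L\leq C\ell$, all calls have precision at most
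$L$ and are made in $\Gamma_L\cap[-2^L,2^L]^{1+d}$. The indices of the marks are
computed from $\vartheta$ alone.
\end{proposition}

\begin{proof}
We first turn the terminal value into a source term. For $\eta\in(0,1)$ put
$\Psi(t)=\eta^{-2}(t-1+\eta)_+^2$, $f=b+\Psi'g$ and $\tilde u=\Psi g+Gf$. By
\eqref{FK},
\[
 (u-\tilde u)(t,x)=\int_{1-\eta}^1\Psi'(s)\,
 \E_{t,x}\bigl[g(X_1)-g(X_{\max\{s,t\}})\bigr]\,\dd s.
\]
The mean increment of $X$ over a time interval of length at most $\eta$ is
bounded by $3K^2\eta+\sqrt{d\eta}$. Hence
$\norm{u-\tilde u}_\infty\lesssim\eta^{\gamma/2}$, and we can fix
$\eta=2^{-C\ell}$ with $\norm{u-\tilde u}_\infty\leq\eps/10$. By
Lemma~\ref{lem:reg}, $\norm f_\beta+\norm{\tilde u}_\gamma\leq2^{C\ell}$.

Proposition~\ref{prop:fine} gives a scheme $\widehat G$ of order $C\ell$ with
$\norm{Gf-\widehat Gf}_\infty\leq\eps/10$. Choose $n\leq C\ell$, at least as
large as its mesh, such that $|\tilde u(p)-\tilde u(q)|\leq\eps/10$ whenever
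$|p-q|_\infty\leq2^{-n}$. Represent $\widehat G=I_n\widehat G$ as a scheme
$(\chi,Y)$ with mesh $n$. Let $F(p,\omega)$ be the expression
\[
 \Psi(t)g(x)+\chi(p,\omega)f(Y(p,\omega)),
\]
with $b$ and $g$ replaced by their readings. A precision $C\ell$ changes this
expression by at most $\eps/10$. Then $|\E F(p,\cdot)-u(q)|\leq4\eps/10$.

The function $F$ is bounded by $2^{C\ell}$, reads $CD\ell$ random bits, and is
computed by a circuit of size $2^{C\ell}$. There are at most $2^{Cd\ell}$ relevant
points $p$. Apply Lemma~\ref{lem:samp} to each $F(p,\cdot)$, after normalization,
with accuracy $2^{-C\ell}$ and $s=Cd\ell$, and take a union bound over $p$. With
the required probability,
\[
 \mathcal C(p,\vartheta)=2^{-j}\sum_iF(p,\Samp(\vartheta,i))
\]
is within $\eps/10$ of $\E F(p,\cdot)$ for all $p$. Since $j\leq C\ell$, the size
is as stated. The assertions about the calls follow from (S.1) and (S.2).
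\end{proof}

\subsection{Neural-network architecture induced by the schemes}\label{sec:net}
A \emph{network} is a finite directed acyclic graph. Its inputs are $(t,x)$, the
constant $1$ and the \emph{stored parameters} $\vartheta_1,\dots,\vartheta_P$.
Every other node is a neuron or a data gate. A neuron forms a linear combination
of its predecessors with fixed weights in $\{\pm\frac12,\pm1,\pm2\}$, and may then
apply the ReLU function $v\mapsto v_+$. A data gate evaluates one of
$a,b,c,g,\lambda,\zeta_m$, with the time argument clamped to $[0,1]$. The
\emph{size} is the number of nodes and edges.

A neuron uses only arithmetic and masks, which are among the fixed operations of
\cite{Baranek}. As in that paper, fixed operations and constants are not counted
as stored parameters. They are counted in the size.

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
There is $C=C(\gamma,\kappa)$ with the following property. Let $d\geq1$,
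$K\geq4d$, $R\geq1$, $\eps\in(0,1)$ and $\ell=\lceil\log(KR/\eps)\rceil$. There
is a network $\Phi_\vartheta$, whose graph and fixed weights do not depend on the
data, with
\[
 \text{size at most }2^{C\ell}\qquad\text{and}\qquad
 P\leq C\,d\,\frac{\log K}{\log(2d)}.
\]
For all data satisfying \textup{(A), (B), (C)} and \textup{(Q)}, all but a
fraction $2^{-d\ell}$ of the vectors $\vartheta\in\{0,\dots,2^\ell-1\}^P$ satisfy
\begin{equation}\label{uniform}
 \sup_{(t,x)\in[0,1]\times[-R,R]^d}|u(t,x)-\Phi_\vartheta(t,x)|\leq\eps.
\end{equation}
In particular, if $K\leq(2d)^r$, then $P\leq Crd$ for all $\eps$ and $R$.

The conclusion also holds if the gates for $a,b,c,g,\lambda$ evaluate functions
that differ from these data by at most $2^{-C\ell}$ whenever
$|x|_\infty\leq2^{C\ell}$ and $z$ is a node of some $\zeta_k$ with $k\leq C\ell$.
\end{theorem}

\begin{proof}
We emulate the circuit of Proposition~\ref{prop:circuit}. On exact bits, $1-v$
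and $(v+v'-1)_+$ compute negation and conjunction. Neurons also compute exactly
the clamping maps and the number represented by a string of digits. The converse
operation needs a margin. If $|y|\geq2^{-L'}$, then
\[
 \mathbf 1_{\{y>0\}}=(2^{L'}y)_+-(2^{L'}y-1)_+.
\]
By bisection, a network of size $O(L'^2)$ therefore computes the digits of
$\lfloor2^kv\rfloor$ exactly, provided that
\begin{equation}\label{margin}
 0\leq k\leq L',\qquad|v|\leq2^{L'},\qquad\dist(v,2^{-k}\Z)\geq2^{-L'}.
\end{equation}
With $v=\vartheta_i+\frac12$ and $k=0$, this gives the bits of the parameters.
For the data we obtain the margin by a random offset, as in \cite{SZ}. For the
input we use shifted grids, similarly to \cite{LSYZ}.

\emph{The data.} Let $L$ be as in Proposition~\ref{prop:circuit}. Consider all
calls of precision $k\leq L$ at points of $\Gamma_L\cap[-2^L,2^L]^{1+d}$, with all
mark indices. For each of them, let $\hat v$ be the value returned by the data
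gate, which may have an error of at most $2^{-L}$. The coordinates of the vectors
$\pi_k\hat v$ form a set of at most $2^{CdL}$ numbers.

Let $\theta$ be uniform on $2^{-L'}\Z\cap[0,2^{-L})$. For each fixed number $v$,
the event $\dist(v+\theta,2^{-L}\Z)<2^{-L'}$ has probability at most
$2^{1+L-L'}$. With $L'=Cd\ell$, it follows that, outside an event of probability
$2^{-d\ell-1}$, all these numbers satisfy \eqref{margin} after adding $\theta$.
The network then computes
\[
 v_k=2^{-k}\lfloor2^k(\pi_k\hat v+\theta)\rfloor
\]
exactly in each coordinate, and $v_k$ is a valid reading. These readings depend
on $\theta$ but not on the seed of $\mathcal C$. We may thus apply
Proposition~\ref{prop:circuit} conditionally on $\theta$. The total failure
probability is at most $2^{-d\ell}$.

The seed and $\theta$ together have at most $CD\ell$ bits. We pack them into
$P=CD$ integers of $\ell$ bits, and $D\leq16d\log K/\log(2d)$.

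\emph{The input.} Let $j$ be the least integer with $2^j\geq12K(d+1)/\eps$. We
use $2^j$ copies of the emulated circuit, all with the same parameters. Given
$q\in[0,1]\times[-R,R]^d$, the copy with index $0\leq i<2^j$ adds
$(i+\frac12)2^{-n-j}$ to each coordinate of $q$ and rounds down to $2^{-n}\Z$. If
this is done exactly, it gives a point $p\in\Gamma_n$ with
$|p-q|_\infty\leq2^{-n}$.

Each coordinate has at most one index $i$ for which its shifted value is at
distance less than $2^{-n-j-1}$ from $2^{-n}\Z$. By \eqref{margin}, all but at
most $d+1$ copies therefore work exactly, and their outputs are within $\eps/2$
of $u(q)$. The gates $\zeta_k$ receive exact bits in every copy, because their
arguments are computed from the parameters alone.

Clamp each output by $\pi_{k_0+1}$, and let $\Phi_\vartheta$ be the average.
Since $|u|\leq2K\leq2^{k_0+1}\leq4K$, clamping increases no error, and every
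exceptional copy has error at most $6K$. The total error is at most
$\eps/2+6K(d+1)2^{-j}\leq\eps$. The size is at most $2^{C\ell}$.
\end{proof}

\begin{corollary}\label{cor:growth}
For data satisfying \textup{(A*), (B), (C*)} and \textup{(Q*)}, there is a
network of size at most $2^{C\ell}$, independent of the data, with
$P\leq Cd\ell/\log(2d)$ integer parameters of at most $C\ell$ bits each, such
that \eqref{uniform} holds for all but a fraction $2^{-d\ell}$ of the parameter
vectors.

In particular, assume the hypotheses of \textup{\cite[Theorem~3.14]{Baranek}},
and fix any rule satisfying \textup{(Q*)}. There is $C'$, independent of $d$ and
$\eps$, such that a network of size at most $(2d/\eps)^{C'}$ with
\[
 P\leq C'd\Bigl(1+\frac{\log(1/\eps)}{\log(2d)}\Bigr)
\]
stored parameters satisfies $\norm{u-\Phi_\vartheta}_{L^2(\mu_f)}<\eps$, where
$\mu_f$ is the weight measure of that theorem.
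\end{corollary}

\begin{proof}
Put $r=2^{3\ell}$, and replace $a$ and $c$ by $a(t,\pi_{3\ell}x)$ and
$c(t,\pi_{3\ell}x,z)$. The new data satisfy (A), (B), (C) and (Q) with
$K'=2K^2r$. For (Q), note that $\pi_{3\ell}$ maps $2^{-m}\Z^d$ into
$2^{-m}\Z^d\cap[-2^m,2^m]^d$ when $2^m\geq K'$. Let $u'$ be the new solution. The
two processes agree until they leave $[-r,r]^d$. For $|x|_\infty\leq R$,
estimate \eqref{exit} thus gives
\[
 |u-u'|\leq4K\cdot\frac{K(2K+dR^2)}{r^2}\leq\frac{12K^3R^2}{r^2}\leq\frac\eps2.
\]
Apply Theorem~\ref{thm:main} with $K'$ and $\eps/2$, and put the clamping in
front of the gates for $a$ and $c$. Since $\log K'\leq C\ell$, the first
assertion follows. After a final application of $\pi_{k_0+1}$, we also have
$|u-\Phi_\vartheta|\leq6K$ on all of $\cS$.

For the second assertion, $\mu_f$ is a probability measure, and we may choose $K$
polynomial in $d$ such that also $\int|x|^2\dd\mu_f\leq K$. Use the first
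assertion with accuracy $\eps/2$ and $R=12K^2/\eps$. Chebyshev's inequality gives
$\norm{u-\Phi_\vartheta}_{L^2(\mu_f)}\leq\eps/2+6K\sqrt K/R<\eps$.
\end{proof}

\begin{remark}\label{rem:plain}
Once $\vartheta$ is fixed, the network uses at most $2^{C\ell}$ marks, and they
do not depend on $(t,x)$. Storing these marks and $\lambda$ removes all gates
other than those for $a,b,c,g$. So even with exactly the access to the data
allowed in \cite{Baranek}, we obtain polynomial storage, now for the uniform
error and under weaker hypotheses. Suppose in addition that $a,b,c,g$ have ReLU
approximations of size $2^{O(\ell)}$ in the sense of the last part of
Theorem~\ref{thm:main}. Substituting them for the gates gives an ordinary ReLU
network of size $2^{O(\ell)}$ which satisfies \eqref{uniform}.
\end{remark}

\section{Optimality of the storage bound}\label{sec:lower}
We take $a=b=c=0$, $\lambda=1$, a point mass $\rho$ and a constant rule. The
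following bound allows arbitrary fixed weights, and even a different graph for
each parameter value. Its proof combines the fooling functions of
information-based complexity (compare \cite{HNP,Heinrich}) with a counting
argument. The latter is needed because the parameters may be chosen with
knowledge of $g$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ with the following property. Let
$d\geq1$ and $0<\eps\leq\eps_0$. Let $(\Phi_\vartheta)_{\vartheta\in\Theta}$ be a
finite family of networks, each with at most $N_g\geq1$ gates for $g$, and
suppose that
\[
 |\Theta|\,N_g\leq(d/\eps)^{d/4}.
\]
Then there are a $1$-Lipschitz function $g$ with $|g|\leq1/2$ and a probability
measure $\mu$ with a density supported in $[0,1]\times\{|x|\leq1\}$ such that
\[
 \norm{u-\Phi_\vartheta}_{L^2(\mu)}>\eps\qquad\text{for every }\vartheta\in\Theta.
\]
\end{theorem}

\begin{proof}
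Put $n=\lceil2d\log(d/\eps)\rceil$ and $h=1/(6\log(1/\eps))$. For small $\eps_0$
we have $3\eps\leq h/4$ and $2\leq n\leq3d^2\log(1/\eps)\leq h^{-d}$. By a volume
argument, the closed unit ball contains points $x_1,\dots,x_n$ at mutual distances
at least $h$. Put $\sigma^2=h^2/(32\ln(20n))$ and $p_j=(1-\sigma^2,x_j)$. Then
$u(p_j)=\E g(Y_j)$, where $Y_j\sim\mathcal N(x_j,\sigma^2I_d)$.

Run every network at every $p_j$ with $g=0$. Let $o_{\vartheta,j}$ be the
outputs, and let $\mathcal Q$ be the set of all points at which $g$ is evaluated.
Then $|\mathcal Q|\leq n|\Theta|N_g\leq(h^{-1}(d/\eps)^{1/4})^d$.

For independent uniform signs $s_j$ and fixed $\vartheta$, Hoeffding's inequality
shows that fewer than $n/4$ indices satisfy $s_jo_{\vartheta,j}\leq0$ with
probability at most $e^{-n/8}$. Since $|\Theta|\leq2^{n/8}$, we can fix signs for
which every $\vartheta$ has at least $n/4$ such indices.

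Let $\phi_j(y)$ be the distance from $y$ to the complement of the open Voronoi
cell of $x_j$, and define
\[
 g(y)=\sum_{j=1}^ns_j\min\{\phi_j(y),\ \dist(y,\mathcal Q),\ 3\eps\}.
\]
The summands are $1$-Lipschitz and vanish outside disjoint open sets. Thus $g$ is
$1$-Lipschitz and $|g|\leq3\eps$. Since $g$ vanishes on $\mathcal Q$, induction
along the graph shows that $\Phi_\vartheta(p_j)=o_{\vartheta,j}$ for this $g$ as
well.

The cell of $x_j$ is an intersection of fewer than $n$ half-spaces, whose
boundaries are at distance at least $h/2$ from $x_j$. Hence
\[
 \Pra(\phi_j(Y_j)<h/4)\leq ne^{-h^2/(32\sigma^2)}=1/20.
\]
The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $Y_j$ lies in a given
ball of radius $3\eps$ with probability at most $(3\eps\sqrt{e/d}/\sigma)^d$.
Using $\ln(20n)\leq C\sqrt d/h$, we obtain, with absolute constants,
\[
 \Pra(\dist(Y_j,\mathcal Q)<3\eps)
 \leq\Bigl(\frac{C\eps^{3/4}\sqrt{\ln(20n)}}{d^{1/4}h^2}\Bigr)^d
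 \leq\bigl(C\eps^{3/4}h^{-5/2}\bigr)^d\leq\frac1{20}
\]
for small $\eps_0$. So $s_jg(Y_j)=3\eps$ with probability at least $9/10$, and
$s_ju(p_j)\geq12\eps/5$. For every $\vartheta$ it follows that
\[
 \frac1n\sum_{j=1}^n|u(p_j)-\Phi_\vartheta(p_j)|^2
 \geq\frac14\Bigl(\frac{12\eps}5\Bigr)^2>\eps^2.
\]
The finitely many functions $u-\Phi_\vartheta$ are continuous. We may therefore
replace each point $p_j$ by the uniform law on a sufficiently small neighbourhood
of it in $[0,1]\times\{|x|\leq1\}$.
\end{proof}

These data satisfy both sets of assumptions with $K=4d$, and they also satisfy
those of \cite{Baranek}. Suppose that an architecture of size at most
$(d/\eps)^r$ achieves \eqref{uniform} for all of them, with suitable parameters.
If $d\geq8r$ and $\eps\leq\eps_0$, it must store
\[
 \log|\Theta|\geq\frac d8\log\frac d\eps
\]
bits. For $K$ polynomial in $d$ and $R$ polynomial in $d/\eps$,
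Theorem~\ref{thm:main} attains this bound up to a constant factor.

\begin{remark}\label{rem:access}
Without access to $\rho$, logarithmic storage is impossible even for $d=1$. Let
$a=b=0$, $\lambda=1$, $g=\cos$, $h=1/(2n)$ and $c(t,x,z)=(h-|t-z|)_+$. For
$J\subseteq\{1,\dots,n\}$, let $\rho_J$ have mass $1/n$ at each point $(2j-1)h$
with $j\in J$, and the remaining mass at $3$. The L\'evy--Khintchine formula
gives, for $0\leq k\leq n$,
\[
 -\ln\max_{|x|\leq\pi}u_J(k/n,x)
 =\frac{1-k/n}2+\frac{2(h-\sin h)}n\,\#\{j\in J:j>k\}.
\]
The right side is bounded, and its values determine $J$. The $2^n$ solutions thus
have mutual uniform distances $\Omega(n^{-4})$ on $[0,1]\times[-4,4]$, although
they share $a,b,c,g$ and $\lambda$. A network that sees only these data must
store $\Omega(\eps^{-1/4})$ bits to reach uniform error $\eps$.
\end{remark}

\section{Conclusions}
For equation \eqref{pide} with bounded H\"older coefficients, and for large $d$
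and small $\eps$, a network of polynomial size with access to the data needs to
store $\Theta(d\log(d/\eps))$ bits. These fit into $O(d)$ parameters of
logarithmic precision. A random choice of the parameters succeeds with high
probability, uniformly over the input cube. The H\"older constants and the jump
intensity may grow polynomially in $d$.

For coefficients of linear growth, our upper bound exceeds the lower bound by a
factor of order $1+\log(1/\eps)/\log(2d)$, and we do not know whether this factor
can be removed. The exponent in the size of the network is large, and we claim no
gain in evaluation cost. It remains open whether optimal storage is compatible
with a cost close to that of the Monte Carlo method.

\end{document}
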